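# Exact Convergence Rates for Payoff-Based Regret Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The reinforcement procedure of Hart and Mas-Colell (2001) leads players who observe only their own payoffs to the set of correlated equilibria of any finite game. It never computes a fixed point: each player either takes one step of a Markov chain or, with probability $\delta t^{-\gamma}$, explores. Its known guarantee is asymptotic and requires $\gamma<1/4$. We show that it converges almost surely in every game if and only if $0<\gamma<1$, and that its worst-case rate is $\Theta(T^{-\min\{\gamma,1-\gamma\}/2})$. The best choice is therefore $\gamma=1/2$, with rate $T^{-1/4}$, while every previously covered choice is slower than $T^{-1/8}$. Rescaling the inertia improves the rate to $T^{-1/3}$, which is optimal among sign-preserving rules with the same estimator and exploration scheme. The upper bounds come from reading the exploration coin as the end of an inner loop of geometric length, as in randomized gradient descent ascent.

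## 1 Introduction

**Correlated equilibria in ML.** Suppose that $N$ players repeat a finite game with payoffs $u^i$, and let $a_t=(a_t^i)_i$ be the profile played in round $t$. The conditional regrets and their largest average are

$$D_t^i(j,k)=\sum_{s\le t}\mathbf 1\{a_s^i=j\}\big(u^i(k,a_s^{-i})-u^i(a_s)\big),\qquad \varepsilon_t=\frac1t\max_{i,\,j\ne k}D^i_t(j,k)^+ .$$

The number $\varepsilon_t$ is the largest violation of a correlated equilibrium constraint by the empirical distribution of play. Driving it to zero by decentralized play is a basic task of multi-agent learning (Foster and Vohra, 1997).

**Regret matching algorithms.** The usual solutions have two levels. The outer level updates regrets. The inner level turns them into a Markov chain on actions and computes its stationary distribution (Blum and Mansour, 2007). Against arbitrary opponents, regret minimization is computationally equivalent to finding such fixed points (Hazan and Kale, 2007). Hart and Mas-Colell (2000) showed that in self-play one step of the chain per round is enough.

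**Payoff-based learning.** We study the version in which players know neither the game nor the actions of the others. In the reinforcement procedure of Hart and Mas-Colell (2001), also called modified regret matching, each player explores with probability $p_t=\delta t^{-\gamma}$ and estimates regrets by importance weighting. They prove that $\varepsilon_t\to0$ almost surely when $0<\gamma<1/4$. To our knowledge, this has remained the best guarantee for the procedure. It leaves open which values of $\gamma$ work, how fast play converges, and how much the players should explore.

**Our Contributions.** We answer these three questions.

1. The procedure converges in every game if and only if $0<\gamma<1$. Its worst-case rate is $T^{-\min\{\gamma,1-\gamma\}/2}$ up to constant factors, so $\gamma=1/2$ is best (Theorem 3.5). The lower bounds hold in two fixed $2\times2$ games.
2. With less inertia, the same procedure has rate $T^{-1/3}$. No sign-preserving way of turning its estimates into switching probabilities is faster (Theorem 3.6).

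The starting point is an idea of Sebbouh, Cuturi and Peyré (2021) for min-max optimization. An inner loop that is ended by a coin toss has no memory, so it can be analyzed one iteration at a time, with a potential made of the outer objective and a tracking term. Their inner problem is strongly concave. Our inner chain can be reducible or mix arbitrarily slowly, so we bound the tracking term by an estimate that holds for all lazy chains (Lemma 3.1).

## 2 Background

### 2.1 Assumptions

**The game.** Payoffs are normalized by scaling.

**Assumption 2.1.** Player $i$ has $m_i$ actions, with $2\le m_i\le m$, and $|u^i|\le1$. Given the past, players randomize independently.

**The parameters.** The exploration probability is $p_t=\delta t^{-\gamma}$, with $\delta\in(0,1)$ and $\gamma\ge0$. The inertia is $\beta_t=\mu t^b$. Transition probabilities of the inner chain are capped at $\kappa_i$.

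**Assumption 2.2.** One of the following holds.

- **(O)** *Original inertia:* $b=1$, $\mu>2(m-1)$ and $\kappa_i=1/(m_i-1)$.
- **(R)** *Rescaled inertia:* $(1+\gamma)/2\le b\le1$, $\mu>0$ and $\kappa_i=1/(2m_i)$.

We write $\mathbb E_t$ for expectation given the first $t$ rounds. The letter $c$ denotes positive constants that depend only on $N,m,\mu,\delta,\gamma,b$ and may change between occurrences. The norm $\|\cdot\|$ is the sup norm or its operator norm.

### 2.2 Review of Regret Matching Methods

**Definitions.** We measure convergence by $\bar\varepsilon_T=\sup_{t\ge T}\varepsilon_t$. Since $\varepsilon_t$ is bounded, it tends to zero almost surely exactly when $\mathbb E\bar\varepsilon_T\to0$. If $x_s^i$ is the distribution from which $a_s^i$ is drawn, the estimated regrets are

$$C_t^i(j,k)=\sum_{s\le t}u^i(a_s)\left(\frac{x_s^i(j)}{x_s^i(k)}\mathbf 1\{a_s^i=k\}-\mathbf 1\{a_s^i=j\}\right),\qquad j\ne k. \tag{1}$$

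**Exact, iterated and single-step methods.** Methods that compute a stationary distribution in every round reach average regret $\tilde O(T^{-1/2})$ even with bandit feedback (Blum and Mansour, 2007; Ito, 2020). They need fewer rounds than the procedure studied here, and each round solves a linear system. Greenwald, Li and Schudy (2008) replace that system by power iteration, under full information.

Single-step methods only sample one transition from the last action. Cahn (2004) extends the full-information procedure to more general switching rules. Benaïm and Raimond (2010) and Bravo and Faure (2015) study related Markovian rules by stochastic approximation. These results are asymptotic. The name "regret matching" is also used for an external-regret algorithm that has no inner chain (see Anagnostides et al., 2025), whose rates do not apply here.

**Motivating a geometric loop.** The proof of Hart and Mas-Colell divides time into epochs of deterministic length and compares play within an epoch to a chain with frozen regrets. An epoch must be long enough for averaging and short enough for the comparison to hold.

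Sebbouh et al. (2021) avoid the analysis of epochs in gradient descent ascent by using a coin, following loopless variance reduction (Hofmann et al., 2015; Kovalev et al., 2020). The reinforcement procedure already contains a suitable coin, since exploring erases the current action. We can therefore use their viewpoint without altering the algorithm.

## 3 Regret Matching with a Geometric Inner Loop

Under (O), Algorithm 1 is the procedure of Hart and Mas-Colell (2001). For a constant exploration probability $p$, it takes a geometric number of inner steps between restarts, with mean $1/p-1$.

> **Algorithm 1: Payoff-based regret matching, player $i$**
>
> Draw $a_1^i$ uniformly. For $t=1,2,\dots$:
>
> 1. Play $a_t^i$, observe $u^i(a_t)$, and update $C_t^i$ by (1).
> 2. Let $Q_t^i$ be the stochastic matrix with $Q_t^i(j,k)=\min\{C_t^i(j,k)^+/\beta_t,\ \kappa_i\}$ for $j\neq k$.
> 3. **With probability $p_t$**, draw $a_{t+1}^i$ uniformly. **With probability $1-p_t$**, draw it from $Q_t^i(a_t^i,\cdot)$.

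Thus $x_{t+1}^i=P_t^i(a_t^i,\cdot)$, where $P_t^i=(1-p_t)Q_t^i+p_tU^i$ and $U^i$ has all entries $1/m_i$. These matrices act on functions of the action profile through coordinate $i$. Matrices of different players commute.

More generally, a *sign-preserving rule* replaces step 2 by any stochastic matrix, determined by the player's history, whose off-diagonal entry $(j,k)$ vanishes whenever $C_t^i(j,k)\le0$.

Our substitute for strong concavity is that the law of a lazy chain travels a bounded total distance, however slowly it converges.

**Lemma 3.1.** Let $Q$ be a stochastic matrix on at most $m$ states whose diagonal entries are at least $\ell>0$. For every state $j$,

$$\sum_{n\ge0}\sum_k\big|(Q^{n+1}-Q^n)(j,k)\big|\le K:=16m^4/\ell .$$

Fix a player $i$. Under (O), an unusually large estimate can make $Q_t^i$ non-lazy, so the analysis uses a slightly smaller cap:

- Under (O), set $\bar\kappa=\frac12(\frac2\mu+\frac1{m-1})$ and $\ell=1-(m-1)\bar\kappa>0$.
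- Under (R), set $\bar\kappa=\kappa_i$ and $\ell=1/2$.

Let $\bar Q_t$ be defined like $Q_t^i$ with cap $\bar\kappa$, and let $B_t$ be the event $\bar Q_t\ne Q_t^i$. Put

$$g_t=(\bar Q_t-I)u^i,\qquad M_t=(1-p_t)\bar Q_t\prod_{l\ne i}P_t^l,\qquad h_t=\sum_{n\ge0}M_t^ng_t .$$

With all matrices frozen, $h_t$ is the expected sum of $g_t$ over the rest of player $i$'s inner loop. The outer objective and the tracking term are

$$\Psi_t=\sum_{j\ne k}\ \max_{0\le q\le\kappa_i}\Big(q\,C_t^i(j,k)-\frac{\beta_tq^2}{2}\Big),\qquad \rho_t=K+(M_th_t)(a_t).$$

The first is a capped form of the quadratic potential of Blackwell (1956). Corrections of the second kind are classical in stochastic approximation with Markov noise (Benveniste et al., 1990; Kushner and Yin, 2003). All our upper bounds follow from one recurrence.

**Proposition 3.2.** Let Assumptions 2.1 and 2.2 hold with $0<\gamma<1$. Then $0\le\rho_t\le2K$, and $\mathcal E_t=\Psi_t+\rho_t$ satisfies

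$$\mathbb E_t\,\mathcal E_{t+1}\le\mathcal E_t+c\Big(p_t+\frac1{\beta_tp_t}+\mathbf 1_{B_t}\Big),\qquad \mathbb P(B_t)\le\frac c{\beta_tp_t}. \tag{2}$$

The term $p_t$ pays for restarts. The term $1/(\beta_tp_t)$ pays both for the variance of the estimates and for the drift of the chain during one loop. Define

$$r=\min\Big\{\gamma,\ \frac{1+\gamma-b}2,\ \frac{1-\gamma}2\Big\}.$$

**Almost sure convergence rates.** The recurrence gives a rate along almost every trajectory.

**Corollary 3.3.** In the setting of Proposition 3.2, $\varepsilon_t=o\big(t^{-r}(\log t)^{1+\zeta}\big)$ almost surely, for every $\zeta>0$.

**Convergence rates in expectation.** In expectation, no logarithm is needed.

**Corollary 3.4.** In the setting of Proposition 3.2, $\mathbb E\bar\varepsilon_T\le cT^{-r}$ for all $T\ge1$.

### 3.1 Original inertia

For $b=1$ we have $r=\min\{\gamma,1-\gamma\}/2$. The games of Section 4 show that this cannot be improved.

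**Theorem 3.5.** Under (O), $\varepsilon_t\to0$ almost surely in every game if and only if $0<\gamma<1$. For such $\gamma$, every game satisfies

$$\mathbb E\bar\varepsilon_T=O\big(T^{-\min\{\gamma,1-\gamma\}/2}\big),$$

and there is a $2\times2$ game, independent of $T$, in which this order is attained.

### 3.2 Rescaled inertia

**Theorem 3.6.** Under (R) with $0<\gamma<1$, the worst-case order of $\mathbb E\bar\varepsilon_T$ is exactly $T^{-r}$. In particular, $\gamma=1/3$ and $b=2/3$ give $\mathbb E\bar\varepsilon_T=O(T^{-1/3})$ in every game.

Conversely, for every sign-preserving rule and every $\gamma\ge0$, there is a $2\times2$ game with $\mathbb E\bar\varepsilon_T=\Omega(T^{-1/3})$.

**Discussion about the choice of $\gamma$.** A heuristic explains the different exponents. Under (O), a player with average regret $\varepsilon$ needs about $1/\varepsilon$ rounds to leave a bad action. Exploring at rate $p$ then produces regret $\varepsilon\approx p/\varepsilon$, that is, $\varepsilon\approx\sqrt p$. Balancing this against the estimation error $1/\sqrt{Tp}$ gives $\gamma=1/2$. Less inertia lowers the cost of exploration to $p$, and the balance moves to $\gamma=1/3$.

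## 4 Applications

We apply the procedure to two $2\times2$ games, each of which isolates one source of error. In both, player 2 has payoff zero.

### 4.1 A dominated action

In game $G_1$, player 1 has actions $\{0,1\}$ and payoff $u^1(a)=a^1$.

**Proposition 4.1.** Consider $G_1$ and any sign-preserving rule.

1. If $0\le\gamma<1$, then $\mathbb E\varepsilon_{2T}\ge c\,p_T$. For Algorithm 1 and large $T$, we also have $\mathbb E\varepsilon_{2T}\ge c\sqrt{\beta_Tp_T/T}$.
2. If $\gamma>1$, then with positive probability $\varepsilon_t=1$ for all $t$.

### 4.2 Matching an indifferent player

In game $G_2$, both players have actions $\{-1,+1\}$, and $u^1(a)=\frac34+\frac14a^1a^2$.

Noisy estimates do not by themselves force positive regret here. Player 2 switches rarely, so player 1 can profit from correlation with her. The proof controls this profit along a scenario of constant probability.

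**Proposition 4.2.** Consider $G_2$, any sign-preserving rule, and large $T$.

1. If $0<\gamma<1$, then $\mathbb P\big(\bar\varepsilon_T\ge c/\sqrt{Tp_T}\big)\ge c$.
2. If $\gamma=1$, then $\mathbb P(\bar\varepsilon_T\ge1/10)\ge c$.

**Conclusion.** Treating exploration as the end of a geometric inner loop reduces payoff-based regret matching to a one-step inequality. Together with two small games, this inequality determines the admissible exploration exponents, the worst-case rate for each, and the best rate available to any sign-preserving rule. Particular classes of games may allow faster rates, which we have not studied.

## References

- Anagnostides, I., Tewolde, E., Zhang, B. H., Panageas, I., Conitzer, V., and Sandholm, T. (2025). Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067.
- Benaïm, M. and Raimond, O. (2010). A class of self-interacting processes with applications to games and reinforced random walks. *SIAM J. Control Optim.*
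- Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Blum, A. and Mansour, Y. (2007). From external to internal regret. *JMLR*.
- Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*.
- Bravo, M. and Faure, M. (2015). Reinforcement learning with restrictions on the action set. *SIAM J. Control Optim.*
- Cahn, A. (2004). General procedures leading to correlated equilibria. *Int. J. Game Theory*.
- Dmitriev, N. and Dynkin, E. (1946). On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*
- Foster, D. and Vohra, R. (1997). Calibrated learning and correlated equilibrium. *Games Econ. Behav.*
- Greenwald, A., Li, Z., and Schudy, W. (2008). More efficient internal-regret-minimizing algorithms. *COLT*.
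- Hart, S. and Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*.
- Hart, S. and Mas-Colell, A. (2001). A reinforcement procedure leading to correlated equilibrium. In *Economics Essays*. Springer.
- Hazan, E. and Kale, S. (2007). Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. *NeurIPS*.
- Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. (2015). Variance reduced stochastic gradient descent with neighbors. *NeurIPS*.
- Ito, S. (2020). A tight lower bound and efficient reduction for swap regret. *NeurIPS*.
- Kovalev, D., Horváth, S., and Richtárik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*.
- Kushner, H. and Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
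- Sebbouh, O., Cuturi, M., and Peyré, G. (2021). Randomized stochastic gradient descent ascent. arXiv:2111.13162.

# Appendix

Appendix A states the upper bound with its error terms separated. Appendix B proves the results of Section 3, and Appendix C proves those of Section 4.

## A Complete results

**Corollary A.1.** In the setting of Proposition 3.2, for all $T\ge1$,

$$\mathbb E\max_{T\le t\le2T}\varepsilon_t\le c\left(p_T+\sqrt{\frac{\beta_Tp_T}T}+\frac1{\sqrt{Tp_T}}+\frac1{\beta_Tp_T}\right).$$

## B Proofs

### B.1 Proof of Lemma 3.1

Step 1 adapts the polygon argument of Dmitriev and Dynkin (1946) for eigenvalues of stochastic matrices. Step 2 is the Hankel matrix argument of Boyd and Doyle (1987).

**Step 1: a resolvent bound.** For complex $|z|<1$, let $G=(I-zQ)^{-1}$. We claim that

$$|(1-z)G(j,k)|\le8m^2/\ell. \tag{3}$$

The case $z=0$ is clear, so fix $z\ne0$ and a state $k$. Let $y_j=\mathbb E_jz^{\tau_k}$, where $\tau_k\ge0$ is the hitting time of $k$ from $j$ and $z^\infty=0$. Then $|y_j|\le1$ and $y_k=1$. The strong Markov property gives $G(j,k)=y_jG(k,k)$. Since $G$ is invertible, $G(k,k)\ne0$, and

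$$(Q-I)y=\lambda y-we_k,\qquad\lambda=\frac{1-z}z,\quad w=\frac1{zG(k,k)}. \tag{4}$$

The left side of (3) is at most $|\lambda|/|w|$. Put $s=1/(8m^2)$ and suppose, for a contradiction, that $|w|\le s\ell|\lambda|$.

We first show that $\lambda=\alpha+\mathrm i\omega$ is nearly imaginary. Since $Q(k,k)\ge\ell$, the number $(Qy)_k=1+\lambda-w$ is within $1-\ell$ of $\ell$. Using $|1+\lambda|>1$, we get

$$(1-\ell+|w|)^2\ge|1+\lambda-\ell|^2=(1-\ell)|1+\lambda|^2+\ell|\lambda|^2-\ell(1-\ell)\ge(1-\ell)^2+\ell|\lambda|^2 .$$

Hence $\ell|\lambda|^2\le2|w|+|w|^2\le2s\ell|\lambda|+\ell|\lambda|^2/2$, so $|\lambda|\le4s$.

The inequality $|1+\lambda|>1$ gives $\alpha\ge-|\lambda|^2/2\ge-2s|\lambda|$. The inequality $\operatorname{Re}(Qy)_k\le1$ gives $\alpha\le|w|$. Therefore

$$|\alpha|+|w|\le3s|\lambda|,\qquad|\omega|\ge\tfrac34|\lambda|.$$

After conjugating $z$ if needed, we may assume $\omega>0$.

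Consider the support function $H(\theta)=\max_j\operatorname{Re}(e^{-\mathrm i\theta}y_j)$. It is Lipschitz, with $|H|\le1$ and $H(0)=1$. At a maximizing index $j$, we have $\operatorname{Re}\big(e^{-\mathrm i\theta}((Q-I)y)_j\big)\le0$, because $(Qy)_j$ is an average of the coordinates of $y$. By (4), wherever $H$ is differentiable,

$$\alpha H(\theta)-\omega H'(\theta)\le|w| .$$

So $H'\ge-4s$ almost everywhere, and $H\ge1-8\pi s=1-\pi/m^2$ on $[0,2\pi]$.

On the other hand, some direction makes an angle of at least $\pi/m$ with every nonzero $y_j$. In that direction, $H\le\cos(\pi/m)\le1-4/m^2$. This contradiction proves (3).

**Step 2: summability.** Let $d_0=\mathbf 1\{j=k\}$ and $d_n=(Q^n-Q^{n-1})(j,k)$ for $n\ge1$. The function $f(z)=\sum_nd_nz^n$ equals $(1-z)G(j,k)$.

For $e\in\{1,2\}$, consider a finite Hankel matrix $(d_{n+n'+e})_{0\le n,n'\le L}$. Its rank is at most $m$, because its entries factor as

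$$d_{n+n'+e}=(e_j^\top Q^n)\big(Q^{n'+e-1}(Q-I)e_k\big).$$

For vectors $\xi,\eta$,

$$\sum_{n,n'}d_{n+n'+e}\,\xi_n\eta_{n'}=\lim_{R\uparrow1}\int_0^{2\pi}f(Re^{\mathrm i\theta})\exp(-\mathrm ie\theta)\Big(\sum_n\xi_ne^{-\mathrm in\theta}\Big)\Big(\sum_{n'}\eta_{n'}e^{-\mathrm in'\theta}\Big)\frac{d\theta}{2\pi}.$$

By (3), Cauchy–Schwarz and Parseval's identity, its spectral norm is at most $8m^2/\ell$. Its nuclear norm is then at most $8m^3/\ell$.

The nuclear norm bounds the sum of the absolute diagonal entries, so $\sum_{n\le L}|d_{2n+e}|\le8m^3/\ell$. Let $L\to\infty$, and sum over $e$ and $k$. ∎

### B.2 Proof of Proposition 3.2

**The estimates.** Let $\Delta^l=C_{t+1}^l-C_t^l$ for any player $l$. From (1), conditional independence, and $x^l_{t+1}(k)\ge p_t/m$, we have entrywise

$$\mathbb E_t\Delta^l=\mathbb E_t[D^l_{t+1}-D^l_t],\qquad\mathbb E_t|\Delta^l|\le2,\qquad\mathbb E_t(\Delta^l)^2\le2m/p_t. \tag{5}$$

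Each entry of $Z_t=C_t^i-D_t^i$ is therefore a centered martingale, and

$$\mathbb EZ_t(j,k)^2\le ct/p_t. \tag{6}$$

Under (R), $B_t$ is empty. Under (O), $B_t$ implies $C_t^i(j,k)>\bar\kappa\mu t$ for some pair. Since $D_t^i(j,k)\le2t$ and $\bar\kappa\mu>2$, Chebyshev's inequality and (6) give $\mathbb P(B_t)\le c/(tp_t)$. This is the second claim of (2).

**The outer objective.** The function $v\mapsto\max_{0\le q\le\kappa_i}(qv-\beta q^2/2)$ is nonnegative and nonincreasing in $\beta$. Its derivative is $\min\{v^+/\beta,\kappa_i\}$, which is $1/\beta$-Lipschitz. Thus

$$\Psi_{t+1}\le\Psi_t+\sum_{j\ne k}Q_t^i(j,k)\Delta^i(j,k)+\frac1{2\beta_t}\sum_{j\ne k}\Delta^i(j,k)^2 .$$

By the definition of $D^i$,

$$\sum_{j\ne k}Q_t^i(j,k)\,(D_{t+1}^i-D_t^i)(j,k)=\big((Q_t^i-I)u^i\big)(a_{t+1}).$$

This is at most 2 in absolute value, and it equals $g_t(a_{t+1})$ outside $B_t$. With (5), we obtain

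$$\mathbb E_t\Psi_{t+1}\le\Psi_t+\mathbb E_tg_t(a_{t+1})+\frac c{\beta_tp_t}+4\cdot\mathbf 1_{B_t}. \tag{7}$$

**Size of the tracking term.** Matrices of different players commute, so

$$M_t^ng_t=(1-p_t)^n(\bar Q_t^{n+1}-\bar Q_t^n)\Big[\prod_{l\ne i}(P_t^l)^nu^i\Big].$$

The bracket is bounded by 1. Lemma 3.1 gives $\|h_t\|\le K$, hence $0\le\rho_t\le2K$.

**Variation of the tracking term.** We have $1-\beta_t/\beta_{t+1}\le1/t$, $|p_{t+1}-p_t|\le1/t$ and $1/t\le\mu/\beta_t$. Between $t$ and $t+1$, the off-diagonal entry $(j,k)$ of $Q^l$ changes by at most $|\Delta^l(j,k)|/\beta_t+1/t$. The same holds for $\bar Q$, with $l=i$. The first-moment bound in (5) now gives

$$\mathbb E_t\big[\|g_{t+1}-g_t\|+\|M_{t+1}-M_t\|\big]\le c/\beta_t. \tag{8}$$

The geometric length of the loop gives the one-step identity $h_t=g_t+M_th_t$. Subtracting it at consecutive times,

$$h_{t+1}-h_t=(I-M_{t+1})^{-1}\big[g_{t+1}-g_t+(M_{t+1}-M_t)h_t\big].$$

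The inverse has norm at most $1/p_{t+1}\le2/p_t$. Thus $\mathbb E_t\|h_{t+1}-h_t\|\le c/(\beta_tp_t)$. Since $\rho_{t+1}=K+(h_{t+1}-g_{t+1})(a_{t+1})$, this and (8) imply

$$\mathbb E_t\rho_{t+1}\le K+\mathbb E_th_t(a_{t+1})-\mathbb E_tg_t(a_{t+1})+\frac c{\beta_tp_t}. \tag{9}$$

**The coin.** Outside $B_t$, the transition matrix of the profile is $M_t+p_tU^i\prod_{l\ne i}P_t^l$. On $B_t$, we use $\|h_t\|\le K$ and $\rho_t\ge0$. In both cases,

$$K+\mathbb E_th_t(a_{t+1})\le\rho_t+Kp_t+2K\mathbf 1_{B_t}.$$

Insert this in (9) and add (7). The terms in $g_t$ cancel, which proves (2). ∎

### B.3 Proofs of Corollaries A.1, 3.3 and 3.4

Let $\Gamma=Tp_T+T/(\beta_Tp_T)$ and $\mathcal E^*=\max_{t\le2T}\mathcal E_t$. By (2), $\mathcal E_t\le V+Y_t$ for $t\le2T$, where

$$V=\mathcal E_1+c\sum_{s<2T}\Big(p_s+\frac1{\beta_sp_s}+\mathbf 1_{B_s}\Big),\qquad Y_t=\sum_{s<t}(\mathcal E_{s+1}-\mathbb E_s\mathcal E_{s+1}).$$

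Since $\mathcal E_1\le c$, $\gamma<1$ and $b-\gamma<1$, we have $\mathbb EV\le c\Gamma$.

Stop the martingale $Y$ when $\mathcal E$ first exceeds a level $y$, or at time $2T$. As $\mathcal E\ge0$, this gives $\mathbb P(\mathcal E^*>y)\le c\Gamma/y$. Integrating the tail yields

$$\mathbb E\sqrt{\mathcal E^*}\le c\sqrt\Gamma .$$

Given the first $s$ rounds, $\Psi_{s+1}$ is a $c$-Lipschitz function of $C^i_{s+1}-C^i_s$, and $\rho_{s+1}$ is bounded. By (5), the increments of $Y$ have variance at most $c/p_s$. Doob's inequality gives

$$\mathbb E\,\mathcal E^*\le c\Gamma+c\sqrt{T/p_T}.$$

If $v=C_t^i(j,k)\ge0$, the corresponding summand of $\Psi_t$ equals $v^2/(2\beta_t)$ when $v\le\beta_t\kappa_i$, and is at least $\kappa_iv/2$ otherwise. Hence, for $t\le2T$,

$$D_t^i(j,k)\le\sqrt{2\beta_{2T}\mathcal E^*}+2\mathcal E^*/\kappa_i+\max_{s\le2T}|Z_s(j,k)| .$$

By (6) and Doob's inequality, the last term has expectation at most $c\sqrt{T/p_T}$. Divide by $T$ and sum over players and pairs. This proves Corollary A.1.

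Both (O) and (R) have $b\ge(1+\gamma)/2$, so $1/(\beta_Tp_T)\le c/\sqrt{Tp_T}$. The bound of Corollary A.1 is therefore at most $cT^{-r}$. Since $r>0$, summing it over the blocks $[2^nT,2^{n+1}T]$ proves Corollary 3.4.

Finally, $\sum_{n\ge1}2^{nr}n^{-1-\zeta}\bar\varepsilon_{2^n}$ has finite expectation. Its terms tend to zero almost surely, which is Corollary 3.3. ∎

### B.4 Proofs of Theorems 3.5 and 3.6

Corollaries 3.3 and 3.4 give convergence and the upper bounds.

For $0<\gamma<1$, Proposition 4.1 gives lower bounds of orders $T^{-\gamma}$ and $T^{-(1+\gamma-b)/2}$ in $G_1$. Proposition 4.2 gives order $T^{-(1-\gamma)/2}$ in $G_2$. The largest of the three is $T^{-r}$. The first and third hold for every sign-preserving rule, and $\min\{\gamma,(1-\gamma)/2\}\le1/3$.

For the remaining values of $\gamma$, $\mathbb E\bar\varepsilon_T$ stays bounded away from zero under every sign-preserving rule. This is Proposition 4.1 for $\gamma=0$ and $\gamma>1$, and Proposition 4.2 for $\gamma=1$. ∎

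## C Proofs of the lower bounds

In this appendix, $a_t,x_t,C_t,D_t,Z_t$ refer to player 1.

### C.1 Proof of Proposition 4.1

The regret $D_t(0,1)$ counts the plays of action 0. Let $\nu=\mathbb ED_{2T}(0,1)$, so that $\mathbb E\varepsilon_{2T}\ge\nu/(2T)$. Exploration alone gives $\nu\ge Tp_{2T}/2$, which is the first bound.

Now consider Algorithm 1. The estimate $C_t=C_t(0,1)$ is nonnegative and does not change when action 0 is played. For $t\le2T$, (5) gives $\mathbb EC_t\le\nu$, hence $\mathbb P(C_t\le2\nu)\ge1/2$. Let $w_t=\mathbb P(a_t=0,\ C_t\le2\nu)$. Then

$$w_{t+1}=\mathbb E\big[\mathbf 1\{C_t\le2\nu\}\,x_{t+1}(0)\big]\ge\frac{p_t}4+\Big(1-p_t-\frac{2\nu}{\beta_t}\Big)w_t .$$

Sum over $T\le t<2T$ and use $\sum_tw_t\le\nu$. For large $T$,

$$\Big(p_T+\frac{2\nu}{\beta_T}\Big)\nu\ge\frac{Tp_{2T}}4-1\ge\frac{Tp_T}{16}.$$

So $\nu\ge T/32$ or $\nu^2\ge\beta_TTp_T/64$. Since $\beta_Tp_T\le\mu T$, either case gives the second bound.

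If $\gamma>1$, then with probability $\frac12\prod_t(1-p_t)>0$ the player starts at 0 and never explores. On this event all estimates remain zero, so she plays 0 forever. ∎

### C.2 Proof of Proposition 4.2, part 1

Write $y_t$ for the action of player 2. Her estimates are zero, so she switches with probability $p_t/2$, independently of player 1. Put

$$S_t=\frac14\sum_{s\le t}y_s,\qquad W_t=\frac14\sum_{s\le t}a_sy_s .$$

Abbreviate the entry $(-k,k)$ of a matrix by $[k]$. Direct substitution gives

$$D_t[k]=kS_t-W_t,\qquad C_t[k]=D_t[k]+Z_t[k],\qquad Z_t[k]=\sum_{s\le t}u^1(k,y_s)\Big(\frac{\mathbf 1\{a_s=k\}}{x_s(k)}-1\Big). \tag{10}$$

We construct a law under which action $+1$ is first bad, then underestimated, and finally good. We then transfer the conclusion by a standard change of measure.

**Step 1: the modified law.** Let $A\ge1$ be a constant chosen later, and set

$$n=10T,\qquad\sigma=\sqrt{T/p_T},\qquad\Lambda=A\sigma,\qquad\theta=\Lambda/T .$$

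Take $T$ large enough that $\theta\le1/2$ and $Ap_T\le1$. In particular $Tp_T\ge1$, so $1/p_n\le c\sigma$.

Let $\theta_t=-\theta$ for $0\le t<T$, $\theta_t=0$ for $T\le t<2T$, and $\theta_t=\theta$ for $2T\le t<n$. Let $\Theta_t=\sum_{0\le s<t}\theta_s$. This path falls from $0$ to $-\Lambda$, stays there on $[T,2T]$, and then rises to $7\Lambda$.

For $T\le t<2T$, define

$$J_t=\mathbf 1\{C_s[+1]\le0\text{ for all }T\le s\le t\},\qquad\chi_t=J_t\mathbf 1\{a_t=-1\}.$$

Set both to zero at other times. The law $\mathbb P'$ differs from $\mathbb P$ in two ways at each step $t\to t+1$, $1\le t<n$:

- Player 2 switches with probability $(1-\theta_ty_t)p_t/2$.
- If $\chi_t=1$, player 1 switches with probability $(1-\theta)p_t/2$ in place of $p_t/2$.

The players remain conditionally independent. The quantities $x_t$ and $C_t$ remain the same functions of the history, so (10) still holds.

At most one player is modified at each step. Bounding the relative entropy of that Bernoulli choice by its chi-square divergence gives

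$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le\theta^2\sum_{t<n}p_t\le cA^2. \tag{11}$$

**Step 2: fluctuations.** We claim that there is a random variable $X\ge0$ with $\mathbb E'X\le c_0\sigma$, where $c_0$ does not depend on $A$ or $T$, such that for all $0\le t\le n$:

- **(a)** $|S_t-\Theta_t/4|\le X$.
- **(b)** If $\max_kC_s[k]\le0$ for all $t<s<n$, then $W_n-W_t\le\theta(n-t)/8+X$.
- **(c)** If $J_{2T-1}=1$, then $\sum_s\chi_s\ge T/2-X$.
- **(d)** $Z_t[-1]\le X$ and $Z_t[+1]\le X-\frac\theta2\sum_{s<t}\chi_s$.

The first three use one identity. Let $\xi_s\in\{\pm1\}$ be adapted, and let $q_s\ge p_s$ be deterministic and nonincreasing. Define $v_s$ by $\mathbb E'_s\xi_{s+1}=(1-q_s)\xi_s+q_sv_s$. Then

$$\xi_s-v_s=\frac{\xi_s-\xi_{s+1}}{q_s}+\frac{\xi_{s+1}-\mathbb E_s'\xi_{s+1}}{q_s}. \tag{12}$$

By summation by parts, the first term sums to at most $2/p_n\le c\sigma$ in absolute value over any interval. The second is a martingale difference with conditional variance at most $4\,\mathbb P'_s(\xi_{s+1}\ne\xi_s)/p_s^2$. In each use below, the total variance is at most $c\sigma^2$. Doob's inequality then bounds the expected largest sum over an interval by $c\sigma$. Endpoint terms of size at most 1 are absorbed in $X$.

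For (a), take $\xi_s=y_s$ and $q_s=p_s$. Then $v_s=\theta_s$, and the switching probability is at most $p_s$.

For (b), take $\xi_s=a_sy_s$ and $q_s=p_s(2-p_s)$. Keep in the martingale only the steps with $\max_kC_s[k]\le0$. At such a step, $\xi$ switches with probability at most $2p_s$, and $\mathbb E_s'a_{s+1}=(1-p_s)a_s-p_s\theta\chi_s$. Conditional independence and $\theta_s\chi_s=0$ give

$$v_s=\frac{1-p_s}{2-p_s}\,(\theta_sa_s-\theta\chi_sy_s)\le\frac\theta2 .$$

Summing (12) over $t<s<n$ and dividing by 4 gives (b).

For (c), take $\xi_s=a_s$ and $q_s=p_s$, and keep only the steps with $J_s=1$. At those steps, the switch to $+1$ has probability at most $p_s/2$, and the switch to $-1$ has probability at least $p_s/2$. Hence $v_s\le0$.

These steps form an interval, and the two kinds of switch alternate. The expected number of switches is therefore at most $1+Tp_T$, and the total variance is at most $4(1+Tp_T)/p_{2T}^2\le c\sigma^2$. If $J_{2T-1}=1$, then $\sum_s\chi_s=\sum_{T\le s<2T}(1-a_s)/2$, and (12) gives (c).

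For (d), the increments of $Z[k]$ in (10) have conditional second moment at most $c/p_s$, so their martingale parts again have total variance at most $c\sigma^2$. Since $\frac12\le u^1\le1$, the conditional drift of $Z[+1]$ is at most $-\theta\chi_s/2$. That of $Z[-1]$ is at most $\theta p_s\chi_s$, which sums to at most $Ap_T\sigma\le\sigma$.

Taking $X$ to be the sum of these error bounds proves the claim.

**Step 3: regret is large under $\mathbb P'$.** Choose $A=\max\{1,200c_0\}$. With $\mathbb P'$-probability at least $1/2$, we have $X\le\Lambda/100$. We show that on this event some regret is at least $\Lambda/5$ at a time in $[T,n]$.

Suppose first that $C_t[+1]>0$ for some $T\le t<2T$. By (10) and (d), $W_t\le S_t+X$. Then (a) gives

$$D_t[-1]=-S_t-W_t\ge-2S_t-X\ge\Lambda/2-3X .$$

Otherwise $J_{2T-1}=1$, and (c) and (d) give

$$Z_t[+1]\le2X-\Lambda/4\qquad\text{for }2T\le t\le n. \tag{13}$$

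Let $\tau$ be the last time in $[0,n]$ at which $C_\tau[k]\ge0$ for some $k$, and fix such a $k$. This time exists because $C_0=0$. We have $W_\tau\le kS_\tau+Z_\tau[k]$, and (b) applies with $t=\tau$.

- If $k=-1$ or $\tau<2T$, then (a) and (d) give $W_\tau\le\Lambda/4+2X$. By (b), $W_n\le3\Lambda/2+3X$. Since $S_n\ge7\Lambda/4-X$, we get $D_n[+1]\ge\Lambda/4-4X$.
- If $k=+1$ and $\tau\ge2T$, then (13) gives $S_\tau-W_\tau\ge\Lambda/4-2X$. By (a), $S_n-S_\tau\ge\theta(n-\tau)/4-2X$. With (b), we get $D_n[+1]\ge\Lambda/4-5X$.

Each of the three lower bounds is at least $\Lambda/5$.

**Step 4: return to $\mathbb P$.** The event $E=\{\max_{T\le t\le n}\varepsilon_t\ge\theta/50\}$ has $\mathbb P'(E)\ge1/2$. By data processing,

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(E)\log\frac1{\mathbb P(E)}-\log2 .$$

Together with (11), this bounds $\mathbb P(E)$ below by a positive constant. Since $\theta=A/\sqrt{Tp_T}$, part 1 follows. ∎

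### C.3 Proof of Proposition 4.2, part 2

Let $\gamma=1$. Consider the event that $y_t=-1$ on $[T,30T]$ and $y_t=+1$ on $[31T,90T]$. We have $\mathbb P(y_T=-1)=1/2$, and switches occur independently with probabilities $\delta/(2t)$. So this event has probability bounded below, uniformly in large $T$.

Condition on any path of player 2 in this event. That path is independent of player 1's randomization, so $Z[+1]$ remains a centered martingale.

Call player 1 *stuck* at time $t$ if $a_t=-1$ and $C_t[+1]\le0$. Let $\tau$ be the first such time in $(T,30T]$, or $30T$ if there is none. Let $L$ count the plays of $-1$ in $(T,\tau]$. Optional stopping gives

$$\mathbb EC_\tau[+1]=\mathbb ED_\tau[+1]\le T/2-\mathbb EL/2 .$$

We also have $C_\tau[+1]\ge-T-1$. Indeed, this estimate is at least $-T$ at time $T$, and it does not decrease when $+1$ is played. It is positive after each play of $-1$ in $(T,\tau)$, and it falls by at most 1 in round $\tau$.

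Therefore $\mathbb EL\le5T$, and $L\le10T$ with probability at least $1/2$. On that event there are two cases.

- If she is never stuck in $(T,30T]$, she plays $+1$ at least $19T$ times there. Then $D_{30T}[-1]\ge19T/2-T/2=9T$.
- If she is stuck at $\tau$, then with conditional probability at least $\prod_{t=T}^{90T}(1-p_t)\ge c$ she does not explore again before time $90T$. Her estimate stays nonpositive, so she remains at $-1$. Then $D_{90T}[+1]\ge(59T-31T)/2=14T$.

In both cases $\bar\varepsilon_T\ge1/10$. ∎
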